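\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
  {\renewcommand\theinnerrestated{#1}\innerrestated}{\endinnerrestated}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\seeproof}{\noindent\emph{Proof in Appendix~\ref{app:proofs}.}\par\medskip}

\title{A Short Proof of Transfer Optimality for\\
Outcome Equivalent State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that has solved one task should be able to reuse its solution wherever
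a new task offers the same future. Vereecken, Dickens and Russo formalize this
in a theorem: outcome equivalent state abstractions are transfer optimal
between plannable MDPs. We prove their theorem in two paragraphs, from the
intermediate value theorem and the linear Bellman equation. The proof reveals
that their formal definition of plannability gives all policies the same value.
Under their broader, informal description of plannability the theorem is false,
as a pair of four-state tasks shows. A similarly short argument establishes
what is true in that setting, including full transfer optimality for minimal
abstractions of deterministic tasks.
\end{abstract}

\section{Introduction}

A visitor who asks the way to the station is usually given a list of turns. The
list does not say what to do at every corner of the town, yet if the streets
hold no surprises it is as good as a map. It also works in any other town where
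the same turns have the same consequences. In reinforcement learning the list
is a \emph{plan}, a rule for every corner is a \emph{policy}, and carrying
either to a new town is \emph{transfer}.

\citet{VDR} build a theory of transfer on this kind of agreement between tasks.
They identify states at which all plans have the same expected outcomes. Their
main theorem says that between \emph{plannable} tasks, every abstract MDP
obtained from such an identification transfers optimally. Their proof passes
through a backward induction on abstract states, four lemmas (one of them an
induction on the horizon), and a final argument by contradiction. We know of no
other proof.

\paragraph{}
This paper gives a direct one. After recalling the framework
(Section~\ref{sec:framework}), we prove the theorem with its formal definitions
unchanged (Section~\ref{sec:main}). The idea is to follow a single function:
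the value of repeating one action forever. This function depends only on the
abstract state, and the Bellman equations it satisfies survive averaging. We
never have to compute outcome sequences in the abstract MDP or show that it is
plannable.

The formal definition of plannability turns out to be much narrower than the
prose that accompanies it, so we also treat the broad reading
(Section~\ref{sec:broad}). There the theorem needs further hypotheses, and the
same method proves it once they are added. Section~\ref{sec:related} credits
the ideas we use, and Section~\ref{sec:conclusion} concludes.

\section{General Framework}
\label{sec:framework}

The definitions in this section are those of \citet{VDR}, in lighter notation.

\subsection{Markov Decision Processes, Policies and Plans}

An MDP $M=\langle\cS,\cA,p,r,\gamma\rangle$ has transition probabilities
$p(s'\mid s,a)$ and expected rewards $r(s,a)$. As in \citet{VDR}, who sum over
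both, the state and action sets are finite or countable. We adopt the usual
conventions that rewards are bounded and $0\le\gamma<1$; undiscounted episodes
are treated in Appendix~\ref{app:conventions}.

A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot\mid s)$ over actions to
each state. A \emph{plan} $u=(a_1,a_2,\dots)$ is an infinite action sequence,
executed regardless of the states visited. Their expected discounted returns
from $s$ are $v_\pi(s)$ and $v_u(s)$. A policy is \emph{optimal} if its value
equals $v_*=\sup_\pi v_\pi$ at every state. For bounded $f:\cS\to\mathbb{R}$,
write
\[
  T_af(s)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)f(s'),
\]
and call $a$ \emph{optimal at} $s$ if $T_av_*(s)=v_*(s)$. We use two textbook
facts \citep[Sections~6.1--6.2]{Puterman}. The main theorem needs only the
first.
\begin{itemize}
\item[(B1)] $v_\pi$ is the unique bounded solution of
  $f(s)=\sum_a\pi(a\mid s)\,T_af(s)$.
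\item[(B2)] For finite $\cA$, $v_*$ is the unique bounded solution of
  $f=\max_aT_af$. Every plan satisfies $v_u\le v_*$, and a policy is optimal
  if and only if it uses only optimal actions.
\end{itemize}

\subsection{Transfer Through State Abstraction}

Fix a source task $M_\alpha$ and a target task $M_\beta$ with the same $\cA$
and $\gamma$. Regard their state sets as disjoint. Two state abstractions
$\phi_\alpha$ and $\phi_\beta$, with images $\Phi_\alpha$ and $\Phi_\beta$,
then combine into one map
\[
  \phi:\cS_\alpha\cup\cS_\beta\to\Phi_\alpha\cup\Phi_\beta .
\]
We call $\phi(s)$ the \emph{label} of $s$. Superscripts $\alpha$ and $\beta$
indicate the task, and a bar indicates the abstract MDP.

\begin{definition}[abstract MDP]
Let $w:\cS_\alpha\to[0,1]$ sum to one on each class $\phi_\alpha^{-1}(x)$. The
\emph{abstract MDP} $\bar M$ with weighting $w$ has state set $\Phi_\alpha$ and
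\[
  \bar r(x,a)=\sum_{s\in\phi_\alpha^{-1}(x)}w(s)\,r_\alpha(s,a),\qquad
  \bar p(x'\mid x,a)=\sum_{s\in\phi_\alpha^{-1}(x)}w(s)
     \sum_{s'\in\phi_\alpha^{-1}(x')}p_\alpha(s'\mid s,a).
\]
\end{definition}

Substituting these formulas into $\bar T_a$ shows that an abstract backup is an
average of source backups. For bounded $f$ and $x\in\Phi_\alpha$,
\begin{equation}
  \bar T_af(x)=\sum_{s\in\phi_\alpha^{-1}(x)}w(s)\,T^\alpha_a(f\circ\phi)(s).
  \label{eq:average}
\end{equation}

\begin{definition}[transfer cover, partially derived policy]
The \emph{transfer cover} is $C=\{t\in\cS_\beta:\phi(t)\in\Phi_\alpha\}$. A
target policy $\delta$ is \emph{partially derived} from an abstract policy
$\pi$ if $\delta(\cdot\mid t)=\pi(\cdot\mid\phi(t))$ for all $t\in C$.
\end{definition}

\begin{definition}[transfer optimality]
$\bar M$ is \emph{transfer optimal} for $M_\beta$ if both of the following
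hold.
\begin{itemize}
\item[(T1)] For every optimal abstract policy $\pi$, every $\delta$ partially
  derived from $\pi$ and every $t\in C$, we have
  $v^\beta_\delta(t)=\bar v_\pi(\phi(t))$.
\item[(T2)] For every optimal abstract policy $\pi$, some optimal policy of
  $M_\beta$ is partially derived from $\pi$.
\end{itemize}
\end{definition}

\citet{VDR} call these properties \emph{derived value--compatibility} and
\emph{maximal guaranteed transfer value}. In places they also require $\delta$
to depend only on labels outside $C$. Everything below holds with or without
that requirement.

\subsection{Outcomes}

Each task has a bounded outcome function $\sigma(s,a,s')\in\mathbb{R}^d$. The
expected reward of a transition is $\sigma(s,a,s')^\top w_r$, and we assume
throughout that the reward weights $w_r$ are the same in both tasks. Let
$\sigma_k(s,u)$ be the expected outcome of the $k$th transition when plan $u$
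is executed from $s$.

\begin{definition}[outcome equivalence]
States $s$ and $t$ are \emph{outcome equivalent} if
$\sigma_k(s,u)=\sigma_k(t,u)$ for all $k$ and $u$. The abstractions are
\emph{outcome equivalent} if any two states with the same label, within a task
or across tasks, are outcome equivalent. They are \emph{minimal} if the
converse holds too.
\end{definition}

Since $v_u(s)=\sum_{k\ge1}\gamma^{k-1}\sigma_k(s,u)^\top w_r$, outcome
equivalence makes the value of a plan a function of the label. That is, each
plan $u$ has a bounded function $J_u$ on $\Phi_\alpha\cup\Phi_\beta$ with
\begin{equation}
  v_u=J_u\circ\phi\qquad\text{in both tasks.}
  \label{eq:plan}
\end{equation}

\section{State Abstractions for Transfer}

We now put identities \eqref{eq:average} and \eqref{eq:plan} to work, first
under the formal definition of plannability and then under the informal one.

\subsection{Transfer Optimality}
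\label{sec:main}

The following definition and theorem are from \citet[Section~3.3]{VDR}.

\begin{definition}[plannable]
\label{def:plannable}
An MDP is \emph{plannable} if for every policy $\pi$, state $s$ and integer
$n\ge1$ there are actions $a_1,\dots,a_n$ with
\begin{equation}
  v_\pi(s)=\mathbb{E}\Bigl[\sum_{k=1}^n\gamma^{k-1}R_k\Bigm|
     S_0=s,\ A_0=a_1,\dots,A_{n-1}=a_n\Bigr].
  \label{eq:plannable}
\end{equation}
\end{definition}

\begin{theorem}[transfer optimality]
\label{thm:main}
Let $M_\alpha$ and $M_\beta$ be plannable MDPs with the same reward weights,
and let $\phi_\alpha$ and $\phi_\beta$ be outcome equivalent. Then every
abstract MDP built from $M_\alpha$ and $\phi_\alpha$ is transfer optimal for
$M_\beta$.
\end{theorem}
\seeproof

The proof has two steps. Values vary continuously with the policy but are
confined by \eqref{eq:plannable} to a countable set, so all policies have the
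same value. That common value belongs to a plan, so \eqref{eq:plan} carries it
between the tasks and \eqref{eq:average} carries it to the abstract MDP.

\subsection{Plannability in the Broad Sense}
\label{sec:broad}

In their prose, \citet{VDR} understand plannability as the absence of any
advantage of policies over plans, and they count deterministic MDPs as
plannable. Definition~\ref{def:plannable} does not capture this, since it
excludes every task in which one policy is better than another. This section
treats the broad reading. From here on $\cA$ is finite.

\begin{definition}[weakly plannable]
A plan $u$ is \emph{optimal at} $s$ if $v_u(s)=v_*(s)$. An MDP is \emph{weakly
plannable} if every state has an optimal plan.
\end{definition}

Asking only that plans approximate $v_*(s)$ gives the same class, because
$u\mapsto v_u(s)$ is continuous on the compact space $\cA^{\mathbb{N}}$.

Weak plannability does not suffice for Theorem~\ref{thm:main}. Our two examples
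use $\cA=\{0,1\}$, $\gamma=\frac12$, outcomes equal to rewards, and minimal
abstractions. We write $z(c_0,c_1)$ for an absorbing state that pays $c_a$
whenever action $a$ is taken.

\begin{example}[a tie that does not transfer]
\label{ex:tie}
Both tasks contain $z(0,1)$, $z(1,0)$ and $z(\frac12,\frac12)$. The source has
a fourth state $s$ and the target a fourth state $t$, neither of which pays any
reward. Action $0$ leads from both to $z(0,1)$. Action $1$ leads from $s$ to
$z(0,1)$ or $z(1,0)$ with equal probability, and from $t$ to
$z(\frac12,\frac12)$.

From either $s$ or $t$, a plan has expected rewards $(0,a_2,a_3,\dots)$ if
$a_1=0$ and $(0,\frac12,\frac12,\dots)$ if $a_1=1$. So $s$ and $t$ share a
label and the cover is the whole target. Within a task, immediate rewards
distinguish all four states, so $\bar M$ is a copy of the source.

Both tasks are weakly plannable. Indeed, the value of \emph{every} policy at
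every state is the value of some plan. By binary expansion, plans attain all of
$[0,2]$ at $z(0,1)$ and $z(1,0)$, and all of $[0,1]$ at $s$ and $t$. At
$z(\frac12,\frac12)$ every value is $1$.

Now $v_*(s)=v_*(t)=1$, and both actions are optimal at $s$. But action $1$ is
worth only $\frac12$ at $t$. An optimal abstract policy that chooses action $1$
at $\phi(s)$ therefore violates both (T1) and (T2).
\end{example}

Action $1$ is optimal at $s$ only for an agent that can react afterwards. This
suggests the missing hypothesis.

\begin{definition}[first-step plannable]
An MDP is \emph{first-step plannable} if, at every state, every optimal action
is the first action of an optimal plan.
\end{definition}

Such an MDP is weakly plannable. Property (T1) faces a second obstacle: a
partially derived policy may act badly after leaving the cover.

\begin{example}[leaving the cover]
\label{ex:cover}
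The source has a state $s$ from which both actions lead to $z(0,\frac12)$. The
target has a state $t$ from which both actions lead to $z(0,1)$ or $z(0,0)$
with equal probability. These transitions pay nothing, and there are no other
states. Both tasks are first-step plannable, since any action can be followed
optimally by $(1,1,\dots)$. From either $s$ or $t$ a plan has expected rewards
$(0,a_2/2,a_3/2,\dots)$, and $C=\{t\}$. The optimal abstract value of $\phi(t)$
is $\frac12$. A partially derived policy that plays $0$ outside $C$ earns $0$,
so (T1) fails.
\end{example}

Call the cover \emph{closed} if no transition of positive probability leaves
it. Once both obstacles are removed, transfer optimality follows.

\begin{theorem}
\label{thm:broad}
Let $M_\alpha$ and $M_\beta$ be weakly plannable, let the abstractions be
outcome equivalent, and let $\bar M$ be any abstract MDP.
\begin{itemize}
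\item[(i)] We have $v^\beta_*=\bar v_*\circ\phi$ on $C$, and some optimal
  abstract policy has an optimal partially derived policy.
\item[(ii)] If $M_\alpha$ is first-step plannable, then (T2) holds.
\item[(iii)] If in addition $C$ is closed, then (T1) holds as well.
\end{itemize}
\end{theorem}
\seeproof

This covers the setting of the Gridworld illustration in
\citet[Section~3.4]{VDR}.

\begin{corollary}
\label{cor:det}
Deterministic MDPs are first-step plannable. If both tasks are deterministic
and the abstractions are minimal, then every abstract MDP is transfer optimal.
\end{corollary}
\seeproof

As a condition on a weakly plannable source, the hypothesis in part (ii) is
also necessary.

\begin{proposition}
\label{prop:sharp}
Let $M_\alpha$ be weakly plannable but not first-step plannable, and let
$\phi_\alpha$ merge only outcome equivalent states. Then (T2) fails for some
weighting $w$, some deterministic target and some $\phi_\beta$ for which the
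abstractions are outcome equivalent.
\end{proposition}
\seeproof

\subsubsection*{Summary}
Under the formal definition of plannability the theorem holds as stated. Under
the broad reading, optimal values always transfer. Optimal actions transfer
when plans can realize them, and the values of all partially derived policies
are then right when the cover cannot be left.

\section{Discussion of Related Work}
\label{sec:related}

\paragraph{The Original Proof}
The framework and Theorem~\ref{thm:main} are due to \citet{VDR}, who also use
the observation behind \eqref{eq:plan}. One of their lemmas asserts that states
with the same label have the same value under every policy. This is true under
Definition~\ref{def:plannable}. It fails for deterministic MDPs in general:
take two copies of $z(0,1)$ and act differently in them. Their proof therefore
does not yield Corollary~\ref{cor:det}. Example~\ref{ex:tie} adapts their
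example of a non-plannable task, adding an alternative action that is just as
good as reacting.

\paragraph{Value-Preserving Aggregation}
Averaging Bellman equations over classes is a known technique. \citet{Li} study
$a^*$-irrelevance abstractions, whose classes share an optimal action and its
value, and show that they preserve optimal behavior. \citet[Theorem~9]{Hutter}
proves a version for history-based processes, and \eqref{eq:average} is a form
of his Lemma~3. The middle of our proof of Theorem~\ref{thm:broad} is this
argument, written out in full. What we add is that plans supply the shared
values and actions across two tasks, together with the exact condition on ties.

\paragraph{Equivalence Under Action Sequences}
\citet{Givan} observed that agreement under all action sequences need not
preserve optimal values, and \citet{Castro} compare such trace equivalences
with bisimulation. Outcome equivalence is a vector-valued relative of the
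reward-predictive representations of \citet{Lehnert}. The target in
Proposition~\ref{prop:sharp} is the familiar belief-state construction for an
agent that observes nothing.

\paragraph{The Space of Value Functions}
The first step of our main proof rests on the connectedness of the set of value
functions, recorded for finite MDPs by \citet[Lemma~1]{Dadashi}. It implies
that expected rewards in a plannable MDP have the form
$r(s,a)=v(s)-\gamma\sum_{s'}p(s'\mid s,a)v(s')$. They are thus potential-based
shaping terms in the sense of \citet{Ng}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Transfer optimality rests on two identities: plan values depend only on labels,
and abstract backups are averages of source backups. They give a short proof of
the theorem of \citet{VDR}, and of a corrected version for the larger class of
tasks described in their prose. All our statements concern exact equivalence. A
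natural next step is a quantitative version for the finite-horizon
representations used in their experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{restated}{\ref{thm:main}}
For plannable tasks with the same reward weights and outcome equivalent
abstractions, every abstract MDP satisfies (T1) and (T2).
\end{restated}

\begin{proof}
\emph{All policies of a plannable MDP have the same value.}
Fix a state $s$ and policies $\pi_0,\pi_1$, and let
$\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1$ for $\lambda\in[0,1]$. The
transition matrix $P_\lambda$ and reward vector $r_\lambda$ of $\pi_\lambda$
are affine in $\lambda$. Hence
\[
  v_{\pi_\lambda}(s)=\sum_{k\ge0}\gamma^k(P_\lambda^kr_\lambda)(s)
\]
is a uniformly convergent series of polynomials, and so is continuous in
$\lambda$. By \eqref{eq:plannable} with $n=1$, it takes values in the countable
set $\{r(s,a):a\in\cA\}$. By the intermediate value theorem it is constant.

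\emph{This value passes to the abstract MDP.}
Fix an action $b$ and put $V=J_{(b,b,\dots)}$. Repeating $b$ is both a plan and
a policy. So by \eqref{eq:plan} and the first step, every policy of either task
has value $V\circ\phi$. For any action $a$, applying (B1) to the policy that
repeats $a$ gives $T^\alpha_a(V\circ\phi)=V\circ\phi$, and \eqref{eq:average}
turns this into $\bar T_aV=V$ on $\Phi_\alpha$. By (B1) again, every abstract
policy $\pi$ has value $V$. Therefore
\[
  v^\beta_\delta(t)=V(\phi(t))=\bar v_\pi(\phi(t))
\]
for all $\delta$, $\pi$ and $t\in C$, which gives (T1). For (T2), extend $\pi$
arbitrarily to $\Phi_\beta\setminus\Phi_\alpha$ and compose it with
$\phi_\beta$. The result is partially derived from $\pi$, and it is optimal
because every target policy is.
\end{proof}

\noindent
This completes the proof of the main theorem. The remaining proofs concern
Section~\ref{sec:broad}.

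\begin{restated}{\ref{thm:broad}}
For weakly plannable tasks and outcome equivalent abstractions: (i) optimal
values agree on $C$ and some optimal abstract policy has an optimal partially
derived policy; (ii) a first-step plannable source gives (T2); (iii) a closed
cover then gives (T1).
\end{restated}

\begin{proof}
For a label $x$, let $V(x)=\sup_uJ_u(x)$, and let $B(x)$ be the set of first
actions of plans that attain this supremum. By \eqref{eq:plan} and weak
plannability, $B(x)$ is nonempty and $v_*=V\circ\phi$ in both tasks. If the
plan $au$, consisting of $a$ followed by $u$, is optimal at $s$, then
\[
  v_*(s)=T_av_u(s)\le T_av_*(s)\le v_*(s).
\]
So the actions in $B(x)$ are optimal at every state with label $x$, in either
task.

For $x\in\Phi_\alpha$, identity \eqref{eq:average} gives
\begin{equation}
  V(x)-\bar T_aV(x)=\sum_{s\in\phi_\alpha^{-1}(x)}w(s)
     \bigl[v^\alpha_*(s)-T^\alpha_av^\alpha_*(s)\bigr].
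  \label{eq:gap}
\end{equation}
Every bracket is nonnegative, and all of them vanish when $a\in B(x)$. By (B2),
$\bar v_*=V$ on $\Phi_\alpha$, and the actions in $B(x)$ are optimal at $x$ in
$\bar M$.

(i) The optimal values agree, since both are given by $V$. Take any abstract
policy $\pi$ with $\pi(\cdot\mid x)$ supported on $B(x)$ for all $x$. Extend it
to the remaining labels under the same constraint, and compose with
$\phi_\beta$ to obtain a partially derived policy $\delta_*$. Both $\pi$ and
$\delta_*$ use only optimal actions, so both are optimal.

(ii) If $M_\alpha$ is first-step plannable and $a\notin B(x)$, then every
bracket in \eqref{eq:gap} is positive, so $a$ is not optimal at $x$. Every
optimal abstract policy is therefore of the kind treated in (i).

(iii) Let $\delta$ be partially derived from an optimal $\pi$. It agrees with
$\delta_*$ on $C$, and trajectories starting in $C$ stay there. Hence
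$v^\beta_\delta=v^\beta_{\delta_*}=V\circ\phi=\bar v_\pi\circ\phi$ on $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Let $a$ be optimal at a state $s$ of a deterministic MDP. By (B2), some
deterministic optimal policy chooses $a$ at $s$. The actions along its unique
trajectory from $s$ form an optimal plan that starts with $a$.

By Theorem~\ref{thm:broad}, it remains to show that $C$ is closed. Let $t\in C$
share its label with $s\in\cS_\alpha$, and let $t'$ and $s'$ be their
successors under an action $a$. For all $k$ and $u$,
\[
  \sigma_k(t',u)=\sigma_{k+1}(t,au)=\sigma_{k+1}(s,au)=\sigma_k(s',u).
\]
By minimality $\phi(t')=\phi(s')$, so $t'\in C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose a source state $s$ and an action $a$ that is optimal at $s$ but starts
no optimal plan there. Choose a weighting with $w(s)=1$.

The states of the target are the finite words over $\cA$. Action $b$ leads from
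the word $h$ to the word $hb$ with outcome $\sigma_{|h|+1}(s,u)$, where $u$ is
any plan beginning with $hb$. The empty word $\varepsilon$ is then outcome
equivalent to $s$. Give it the label $\phi_\alpha(s)$, and give all other words
distinct new labels.

The target is deterministic, hence first-step plannable. Its optimal plans at
$\varepsilon$ are those of the source at $s$, so $a$ is not optimal at
$\varepsilon$. However, \eqref{eq:gap} with $w(s)=1$ shows that $a$ is optimal
at $\phi(s)$ in $\bar M$. Some optimal abstract policy therefore chooses $a$
there, and no policy partially derived from it is optimal.
\end{proof}

\section{Other Conventions}
\label{app:conventions}

\paragraph{Truncated values}
One might read the left side of \eqref{eq:plannable} as the $n$-step value of
$\pi$. Theorem~\ref{thm:main} still holds. The $n$-step value of $\pi_\lambda$
is a polynomial in $\lambda$ with countably many values, so it is constant.
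Letting $n\to\infty$ gives the first step of the proof, and the second step is
unchanged.

\paragraph{Undiscounted episodes}
Suppose that $\gamma=1$, that all three MDPs are finite, and that in each of
them every policy almost surely reaches a terminal state. Terminal states are
absorbing with zero outcome, and those of $\bar M$ are the labels of those of
$M_\alpha$. On non-terminal states we then have $v_\pi=(I-P_\pi)^{-1}r_\pi$,
with $P_\pi$ and $r_\pi$ restricted to those states. This is continuous in
$\pi$, and (B1) holds among functions that vanish at terminal states. The
function $V$ vanishes there, so the proof of Theorem~\ref{thm:main} applies.

Some termination assumption is needed when $\gamma=1$. Let both tasks have
states $s_0$, $s_1$ and a terminal state. Action $0$ moves between $s_0$ and
$s_1$ with reward $0$, and action $1$ terminates with reward $1$. Every policy
value is $0$ or $1$, and Definition~\ref{def:plannable} is satisfied. Take
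injective abstractions that share only the label of $s_0$. The abstract policy
that plays $0$ at $s_0$ and $1$ at $s_1$ is optimal, with value $1$ at $s_0$.
The policy that always plays $0$ is partially derived from it and has value
$0$, so (T1) fails.

\end{document}
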